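# The preconditioner learned by adaptive differential equations: freezing, locking and collapse

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adaptive algorithms divide each coordinate of their update by the square root of a memory term $v$. We ask what happens to the direction of $v$ in the differential equations of Belotto da Silva and Gazeau with $\varepsilon=0$. Without momentum, the memory freezes along bounded trajectories of every convex or analytic loss. As a consequence, the RMSProp equation converges exponentially fast on all these losses. For Adam at a nondegenerate minimum, the memory freezes if and only if $5\beta_2>1+4\beta_1$. Beyond this threshold we find two attracting regimes. In the first, the trajectory locks on a diagonal of the cube, and $\sqrt v$ becomes proportional to the diagonal majorant of the Hessian with least trace. Its stability is decided by a spectral gap of exactly $9$. In the second, which occurs for every non-diagonal positive definite quadratic in the plane, the condition number of the preconditioner grows exponentially. In all three regimes we compute the exact exponential rate of Adam, and it does not depend on the loss.

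## 1. Introduction

Adagrad, RMSProp and Adam address the problem
$$\min_{\theta\in\mathbb R^d}f(\theta)$$
by giving the $i$-th coordinate a learning rate proportional to $(v_i+\varepsilon)^{-1/2}$, where $v$ records past squared gradients. Belotto da Silva and Gazeau [3] modelled these methods by differential equations. Their convergence results for Adam and RMSProp state that $v(t)\to0$.

This leaves open the behaviour of the ratios $v_i/v_j$, which are what distinguishes an adaptive method from a learning rate schedule. We therefore ask:

> Does $v(t)/\|v(t)\|$ converge? If so, is the limit decided by the loss or by the initialization?

When $\varepsilon>0$, the preconditioner eventually becomes scalar. We take $\varepsilon=0$, which is allowed in [3] and is the choice made there for Adagrad and RMSProp. Our findings are the following.

1. Without momentum, the method eventually stops adapting. It becomes a preconditioned gradient flow with an accelerated clock.
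2. Adam stops adapting at a nondegenerate minimum exactly when $(1-\beta_2)/(1-\beta_1)<4/5$. The final preconditioner then depends on the initialization, but the exponential rate does not.
3. Above $4/5$, Adam can learn a preconditioner which depends only on the Hessian. It can also drive its preconditioner to a singular one.

Section 2 presents the equations and Section 3 states the main results. Section 4 specializes them to the usual algorithms, and Section 5 discusses their meaning and limits. The proofs are in the Appendix.

### 1.1. Related work

For convex losses, [3, Corollary 4.6] gives the rate $O(1/t)$ for the RMSProp equation. For Adam with $\varepsilon>0$, [3, Corollary 4.1] gives the same rate up to a neighbourhood of the minimum. Barakat and Bianchi [2] obtain convergence and rates under a Łojasiewicz inequality, and Dereich, Jentzen and Riekert [8] obtain sharp local rates for the discrete algorithm. Both works take $\varepsilon>0$, and their rates depend on the loss. Linear rates for the discrete methods under structural assumptions on the loss are proved in [15]. Ma, Wu and E [12] observed numerically that the behaviour of Adam depends strongly on the relative size of $1-\beta_1$ and $1-\beta_2$.

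The closest work on freezing is by Bai, Zhao, Zhou, Xu and Zhang [1]. For the discrete methods with $\varepsilon=0$ at degenerate minima in one variable, they show that $v$ can decouple from the gradient and act as an exponentially growing learning rate. This mechanism is theirs. We prove that in continuous time and without momentum it operates for all convex and all analytic losses, in every dimension.

The closest work on the learned preconditioner is by Cohen, Damian, Talwalkar, Kolter and Lee [7]. They derive a trace minimization problem for RMSProp by heuristically averaging the oscillations caused by a finite step size. Our oscillations come from momentum and are present at zero step size. An exact reduction of a multidimensional Adam iteration to one dimension appears in [9]. To our knowledge, the thresholds $4/5$ and $9$, the exact rates for Adam and the collapse regime are new.

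## 2. Presentation of the model

### 2.1. Compact notation

Products, quotients, powers and exponentials of vectors are taken componentwise, and $\mathbf 1=(1,\dots,1)$. We write
$$g=\nabla f(\theta),\qquad \mu=\sqrt v,\qquad u=g/\mu .$$
The letters $c,C$ denote positive constants which may change from line to line.

### 2.2. The continuous time models

The system without momentum is
$$\dot\theta=-g/\sqrt v,\qquad \dot v=p(t)g^2-q(t)v,\qquad t\ge t_0. \tag{2.1}$$

**Assumption 1.** The loss $f$ is $C^2$. The functions $p,q$ are $C^1$, non-negative and non-increasing on $[t_0,\infty)$.

The Adam equation, without bias correction, is
$$\dot\theta=-m/\sqrt v,\qquad \dot m=a(g-m),\qquad \dot v=b(g^2-v),\qquad t\ge0. \tag{2.2}$$
Here $a=(1-\beta_1)/\lambda$ and $b=(1-\beta_2)/\lambda$, where $\lambda$ is the learning rate. In both systems the initial memory has positive entries.

Put $Q(t)=\int_{t_0}^tq$, with $p=q=b$ and $t_0=0$ in the case of (2.2). Then
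$$e^{Q(t)}v(t)=v(t_0)+\int_{t_0}^tp\,e^Qg^2 . \tag{2.3}$$
We say that the memory **freezes** if this non-decreasing vector has a finite limit. In that case $v/\|v\|$ converges to a vector with positive entries, and the initial value keeps a positive share of the memory forever.

### 2.3. The energy functional

For Adam we make the following hypothesis.

**Assumption 2.** The loss $f$ is $C^3$, and $\theta_\star$ is a critical point whose Hessian $H$ is positive definite.

We use the energy of [3], normalized as
$$E=f(\theta)-f(\theta_\star)+K,\qquad K=\sum_iK_i,\qquad K_i=\frac{m_i^2}{2a\mu_i}.$$
Since $\dot\mu_i/\mu_i=\frac b2(u_i^2-1)$, it satisfies
$$\dot E=-\Big(2a-\frac b2\Big)K-\frac b2\sum_iK_iu_i^2 . \tag{2.4}$$
We state exact rates in terms of $E$, because the loss itself oscillates. A solution of (2.2) is called *convergent* if $\theta(t)\to\theta_\star$ and $\theta\not\equiv\theta_\star$.

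## 3. Convergence analysis

### 3.1. Freezing without momentum

Define the clock
$$\tau(t)=1+\int_{t_0}^te^{Q/2}.$$

**Theorem 3.1.** *Suppose that Assumption 1 holds and that $f$ is convex or real analytic. Along every solution of (2.1) with $\theta$ bounded, the memory freezes, $\theta(t)$ converges to a critical point $\theta_\infty$, and*
$$f(\theta(t))-f(\theta_\infty)=o\big(1/\tau(t)\big).$$
*There is no $\delta>0$ for which the rate $O(\tau^{-1-\delta})$ holds for all coercive convex polynomials.*

In the convex case, no growth condition is imposed and the minimizer need not be unique.

### 3.2. The freezing threshold of Adam

The following constants govern the rest of the paper:
$$\gamma_0=a-\frac b4,\qquad \gamma_1=\frac{8a-b}9,\qquad s_\star=1-\frac{\gamma_1}b=\frac{10b-8a}{9b}.$$
When $5b=4a$, we have $\gamma_0=\gamma_1=b$ and $s_\star=0$.

**Theorem 3.2 (Freezing).** *Suppose that Assumption 2 holds.*

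*(I) The memory of a convergent solution of (2.2) freezes if and only if $5b<4a$.*

*(II) If $b<4a$, then $e^{\gamma_0t}E(t)$ has a finite limit along every convergent solution. The limit is positive if $5b<4a$.*

*(III) Let $5b<4a$, let $\bar v$ be a unit vector with positive entries, and let $\delta>0$. A non-empty open set of initial conditions gives convergent solutions for which $\lim v/\|v\|$ is within $\delta$ of $\bar v$.*

*(IV) If $f$ is strongly convex and $b<4a$, then $\theta(t)\to\theta_\star$ for every solution.*

### 3.3. Locking on a diagonal

A gradient flow approaches a nondegenerate minimum along an eigenvector of $H$. For Adam above the threshold, sign vectors take over this role. Call $\sigma\in\{-1,1\}^d$ *admissible* if $\sigma_i(H\sigma)_i>0$ for all $i$.

**Proposition 3.3.** *Suppose that Assumption 2 holds and that $5b\ge4a$. Consider a convergent solution for which $v/\|v\|$ tends to a vector $\bar v$ with positive entries. Suppose that $\operatorname{dist}(\theta-\theta_\star,\mathbb Re)=o(\sqrt E)$ for some unit vector $e$. Then $e$ is a multiple of an admissible $\sigma$, and $\bar v$ is a multiple of $(H\sigma)^2$.*

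We now decide which of these diagonals attract. Fix an admissible $\sigma$, and put
$$D=\operatorname{diag}\big(\sigma_i(H\sigma)_i\big).$$
Since $D^{-1}H\sigma=\sigma$, the eigenvalues of $D^{-1}H$ can be listed as $1,\kappa_2,\dots,\kappa_d$. They are all positive.

Define rescaled variables $\eta>0$ and $x,y,\nu\in\mathbb R^d$ by
$$\theta-\theta_\star=\eta^2\sigma x,\qquad m=\sqrt a\,\eta^3(H\sigma)y,\qquad \sqrt v=\eta^2De^\nu,\qquad \sum_iD_{ii}\nu_i=0. \tag{3.1}$$
For $5b>4a$, let $\Delta$ be the distance, in these variables, to the circle
$$\big\{\eta=0,\ \nu=0,\ x=\xi\mathbf 1,\ y=\zeta\mathbf 1,\ \xi^2+\zeta^2=2s_\star\big\}.$$
The diagonal $\sigma$ is *stable* if $\Delta(t)\le Ce^{-ct}\Delta(0)$ whenever $\Delta(0)$ is small enough. It is *unstable* if some fixed level $\Delta=\delta>0$ is reached by solutions with arbitrarily small $\Delta(0)$.

**Theorem 3.4 (Locking).** *Suppose that Assumption 2 holds, that $4a/5<b<8a$, and that $\sigma$ is admissible.*

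*(I) If $\kappa_j<1/9$ for all $j\ge2$, then $\sigma$ is stable. For every initial condition in a non-empty open set, there is $c>0$ such that*
$$e^{\gamma_1t}v(t)\to c\,(H\sigma)^2,\qquad e^{\gamma_1t}E(t)\to c\,s_\star\langle\sigma,H\sigma\rangle,\qquad \operatorname{dist}(\theta-\theta_\star,\mathbb R\sigma)=o(\sqrt E).$$

*(II) If some $\kappa_j>1/9$, and no $\kappa_j$ equals $1/9$, $1$ or $9$, then $\sigma$ is unstable.*

**Remark 3.5 (What is learned).** In case (I) we have $D\succeq H$, and the kernel of $D-H$ is $\mathbb R\sigma$. Every diagonal matrix $D'\succeq H$ satisfies
$$\operatorname{tr}D'=\langle\sigma,D'\sigma\rangle\ge\langle\sigma,H\sigma\rangle=\operatorname{tr}D.$$
Equality forces $D'\sigma=H\sigma$, that is, $D'=D$. Thus $\sqrt v$ becomes proportional to the unique diagonal majorant of $H$ with least trace.

Likewise $\langle\sigma',H\sigma'\rangle<\operatorname{tr}D$ for every sign vector $\sigma'\ne\pm\sigma$. So $\pm\sigma$ are the maximizers of the Hessian form on the cube, and at most one diagonal satisfies (I). This is the duality behind the semidefinite relaxation of Max-Cut [10].

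### 3.4. Collapse of the preconditioner

The limit of $v/\|v\|$ need not have positive entries. Let $H$ be a positive definite, non-diagonal $2\times2$ matrix. Since $H_{12}^2<H_{11}H_{22}$, we can number the coordinates so that
$$\ell=-H_{12}/H_{22}\quad\text{satisfies}\quad 0<|\ell|<1 .$$

**Theorem 3.6 (Collapse).** *Let $f(\theta)=\frac12\langle\theta,H\theta\rangle$ with $H$ as above, and let $4a/5<b<8a$. For a non-empty open set of initial conditions, $e^{\gamma_1t}E$ and $e^{\gamma_1t}v_1$ have finite positive limits, $\operatorname{dist}(\theta,\mathbb R(1,\ell))=o(\sqrt E)$, and*
$$\lim_{t\to\infty}\frac1t\log\frac{v_1(t)}{v_2(t)}=\frac{10b-8a}9\,\min\{\ell^2,1-\ell^2\}>0 .$$

Locking and collapse can coexist. If $H_{11}=H_{22}=1$ and $4/5<H_{12}<1$, then $\sigma=\mathbf 1$ has $\kappa_2=(1-H_{12})/(1+H_{12})<1/9$, and both theorems apply.

## 4. Application to first order algorithms

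### 4.1. Adagrad and RMSProp

The loss decreases along (2.1), so trajectories are bounded when $f$ is coercive. Computing $\tau$ in Theorem 3.1 gives the following.

**Corollary 4.1.** *Let $f$ be coercive, and either $C^2$ and convex or real analytic. In each case below, every trajectory of (2.1) converges, and the loss approaches its limit at the stated rate.*

| Method | $p$ | $q$ | Rate |
|---|---|---|---|
| Adagrad | $1$ | $0$ | $o(1/t)$ |
| Uniformly averaged memory | $1/t$ | $1/t$ | $o(t^{-3/2})$ |
| RMSProp | $b$ | $b$ | $o(e^{-bt/2})$ |

The bound of [3, Theorem 3.7] is $O(1/t)$ in all three cases. For RMSProp the exponent $b/2$ is optimal, by the last assertion of Theorem 3.1.

### 4.2. Adam

In terms of the usual hyper-parameters, Theorem 3.2 reads as follows.

**Corollary 4.2.** *Let $f$ be $C^3$ and strongly convex, and assume the condition $3+\beta_2>4\beta_1$ of [3]. Every solution of (2.2) with $\theta\not\equiv\theta_\star$ has the following properties.*

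*(I) Rate of convergence: $f(\theta(t))-f(\theta_\star)=O\big(e^{-(3+\beta_2-4\beta_1)t/(4\lambda)}\big)$.*

*(II) Memory: it freezes if and only if $5\beta_2>1+4\beta_1$. In that case the exponent in (I) is exactly that of $E$.*

For $\beta_1=0.9$ the threshold is $\beta_2=0.92$. The choice $\beta_1=\beta_2$ lies on the non-freezing side, with $\gamma_1=7a/9$.

**Example 4.3.** Least squares with independent features of mean $1$ and variance $1$ has Hessian $H=I+\mathbf 1\mathbf 1^{\mathsf T}$. For $\sigma=\mathbf 1$ we find $\kappa_j=1/(d+1)$. When $\beta_1=\beta_2$, this diagonal is stable for $d\ge9$ and unstable for $2\le d\le7$.

## 5. Considerations on adaptive algorithms

### 5.1. Frozen Adam and Nesterov's equation

Substitute $v=e^{-bt}v_\infty$ in the first two equations of (2.2), and take $T=e^{bt/4}$ as time. The result is
$$\frac{d^2\theta}{dT^2}+\frac rT\frac{d\theta}{dT}+\frac{16a}{b^2}\,\frac{\nabla f(\theta)}{\sqrt{v_\infty}}=0,\qquad r=\frac{4a}b-1 .$$
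This is a preconditioned form of Nesterov's equation, which is another member of the family in [3]. The freezing condition becomes $r>4$. The rate $e^{-\gamma_0t}$ becomes the rate $T^{-r}$ known for a quadratic potential [6, Proposition 3.4].

### 5.2. The learned preconditioner is not the diagonal of the Hessian

Let $H$ approach a rank one matrix $nn^{\mathsf T}$ with all $n_i\ne0$, and take $\sigma=\operatorname{sign}n$. Then $\kappa_j\to0$, so Theorem 3.4(I) applies. The entries of $D$ tend to $\|n\|_1|n_i|$, while the diagonal entries of $H$ tend to $n_i^2$.

### 5.3. Limits of the model

In (2.2) and in the RMSProp equation, the effective learning rate grows without bound. A fixed $\varepsilon>0$ or a fixed step size will eventually interrupt the regimes described here. Our rates are statements about the differential equations, and should not be read as bounds on iteration complexity.

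## 6. Conclusion and final discussion

Without momentum, the memory freezes on all convex and all analytic losses. With momentum, oscillations about a nondegenerate minimum keep renewing it exactly when $5b\ge4a$.

Theorem 3.1 and Theorem 3.2(I)–(II) concern all trajectories in their scope. Above the threshold we have identified open sets of trajectories, and we do not classify all of them. We do not know whether $\gamma_1$ is the rate for almost every initial condition, nor how common collapse is when $d\ge3$.

## Appendix A. Proof of Theorem 3.1

### A.1. Change of time

Put $w=e^{Q/2}\sqrt v$ and $N=\sum_iw_i$. Freezing means that $N$ is bounded. With primes denoting derivatives in $\tau$, system (2.1) becomes
$$\theta'=-g/w,\qquad w_i'=k\,g_i^2/w_i,\qquad k=\tfrac12p\,e^{Q/2}.$$
Since $q\le q(t_0)$, we have $e^{Q/2}\le1+\frac12q(t_0)(\tau-1)$. Hence $k\le A\tau$ for a constant $A>0$.

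The loss decreases to a limit $f_\infty$. Writing $F=f(\theta)-f_\infty$, we get
$$F'=-\sum_i\frac{g_i^2}{w_i}\le-\frac{\|g\|^2}N,\qquad 0\le N'=-kF'\le-A\tau F'. \tag{A.1}$$
A relation of this kind between the loss and the memory is used for a Lyapunov function in [4].

By (A.1), $N=O(\tau)$ and $\int\|g\|^2\,d\tau/\tau<\infty$. So the compact limit set $\mathcal C$ of $\theta$ contains a critical point. Also $f=f_\infty$ on $\mathcal C$, and $\operatorname{dist}(\theta,\mathcal C)\to0$.

### A.2. Convex losses

We modify the functional of [3, §3.4] by measuring the distance to the nearest point of $\mathcal C$ in the current metric:
$$\Psi(\tau)=\min_{z\in\mathcal C}\Psi_z(\tau),\qquad \Psi_z=\frac12\sum_iw_i(\theta_i-z_i)^2 .$$
By convexity,
$$\Psi_z'\le-F+\frac12\sum_iw_i'(\theta_i-z_i)^2. \tag{A.2}$$
The function $\Psi$ is locally Lipschitz. Almost everywhere, $\Psi'\le\Psi_z'$ for a minimizing $z$.

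Let $R$ be the diameter of the trajectory. Choose $\delta>0$ with $\delta(1+dR^2)\le1/A$, and then $\tau_1$ such that $\operatorname{dist}(\theta,\mathcal C)\le\delta$ for $\tau\ge\tau_1$. For these $\tau$, a minimizing $z$ satisfies $\sum_iw_i(\theta_i-z_i)^2\le\delta^2N$. Thus $(\theta_i-z_i)^2\le\delta$ whenever $w_i\ge\delta N$. For the other coordinates we use the bound $R^2$. By (A.1) and (A.2),
$$(\tau F+\Psi)'\le-\frac{N'}A+\frac\delta2N'+\frac{R^2}2\sum_iw_i'\,1_{\{w_i<\delta N\}} .$$
Both $w_i$ and $N$ are non-decreasing. Therefore the integral of $w_i'1_{\{w_i<\delta N\}}$ over $[\tau_1,\tau]$ is at most $\delta N(\tau)$. Integrating,
$$0\le\tau F+\Psi\le C-\frac{N(\tau)}A+\frac\delta2(1+dR^2)N(\tau)\le C-\frac{N(\tau)}{2A}.$$
So $N$ is bounded.

We finish with the variable metric Fejér argument used for Adagrad in [14]. For fixed $z\in\mathcal C$, (A.2) gives $\Psi_z'\le-F+R^2N'/2$. Hence $\Psi_z$ converges and $\int F\,d\tau<\infty$. The limit of $\Psi_z$ is zero because $z$ is a limit point, so $\theta\to z$. Since $F$ is monotone and integrable, $\tau F\to0$.

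### A.3. Analytic losses

We may assume $F>0$, since otherwise $\theta$ is eventually constant. By the Łojasiewicz inequality [11] and compactness, there is $\vartheta\in(1/2,1)$ such that $\|\nabla f\|\ge c|f-f_\infty|^\vartheta$ near $\mathcal C$. For large $\tau$, (A.1) gives $(F^{1-2\vartheta})'\ge c/N$. Integrating over $[\tau/2,\tau]$,
$$F(\tau)\le C\big(N(\tau)/\tau\big)^\chi,\qquad \chi=\frac1{2\vartheta-1}>1. \tag{A.3}$$

Let $n_j=2^{-j}N(2^j)$. By (A.1), $n_{j+1}\le n_j/2+AF(2^j)$, so $n_j\to0$. By (A.3), for large $j$,
$$n_{j+1}\le\tfrac12n_j\big(1+Cn_j^{\chi-1}\big).$$
Thus $n_j$ decays geometrically, the product $\prod_j(1+Cn_j^{\chi-1})$ converges, and $N$ is bounded.

Now (A.3) gives $F=o(1/\tau)$. Moreover $-F'\ge c\|g\|\|\theta'\|\ge cF^\vartheta\|\theta'\|$, so $\theta$ has finite length and converges.

Finally, take $d=1$ and $f=\theta^n$ with $n\ge4$ even. For $\theta\ne0$ we have $(\theta^{2-n})'=n(n-2)/w$, which has a positive limit. Hence $F\asymp\tau^{-n/(n-2)}$, and letting $n\to\infty$ proves the last assertion. ∎

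## Appendix B. Proofs of Theorem 3.2 and Proposition 3.3

From now on $\theta_\star=0$ and $f(0)=0$.

### B.1. A corrected energy

We add to $E$ the classical cross term used, for example, in [6]. Put $B=\langle\theta,m\rangle/a$. Then
$$\dot B=-2K+\langle\theta,g\rangle-aB. \tag{B.1}$$
Let $\epsilon=\|\theta\|+\|v\|^{1/4}$. For small $\epsilon$ we have $f\asymp\|\theta\|^2\asymp\|g\|^2$ and $\langle\theta,g\rangle=2f+O(\|\theta\|^3)$. Also $\|m\|^2\le2aK\|v\|^{1/2}$. Hence
$$B=O(\epsilon E),\qquad \dot B=4f-2E+O(\epsilon E). \tag{B.2}$$
Set $L=E-\frac{\gamma_0}2B=(1+O(\epsilon))E$. By (2.4) and (B.2), as long as $\epsilon$ is small and $E>0$,
$$\frac d{dt}\log L=-\gamma_0-\mathcal R+O(\epsilon),\qquad 0\le\mathcal R\le C\|u\|^2. \tag{B.3}$$

Along a convergent solution, $g\to0$ and so $\epsilon\to0$. By uniqueness of solutions, $(\theta,m)$ never equals $(0,0)$. Thus (B.3) holds for all large $t$.

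### B.2. Proof of Theorem 3.2

Let $b<4a$, so that $\gamma_0>0$. By (B.3), $E$ decays exponentially. So do $\theta$, $g$ and $v$, and therefore $\epsilon$ is integrable. Then (B.3) shows that $e^{\gamma_0t}E$ has a finite limit. If $5b<4a$, that is, $b<\gamma_0$, the integral in (2.3) converges and the memory freezes.

Conversely, suppose that the memory freezes, with $a,b>0$ arbitrary. Since $\frac d{dt}\log(e^{bt}v_i)=bu_i^2$, the function $\|u\|^2$ is integrable. By (2.3), $\int e^{bt}\|\theta\|^2dt<\infty$ and $v=O(e^{-bt})$, so $\epsilon$ is integrable too. By (B.3), $e^{\gamma_0t}E$ has a finite positive limit.

Integrating (B.2) now gives $\int_t^{t+1}f\ge ce^{-\gamma_0t}$ for large $t$. This is compatible with $\int e^{bt}\|\theta\|^2dt<\infty$ only if $b<\gamma_0$. We have proved (I) and (II).

For (III), fix $\gamma\in(b,\gamma_0)$. Choose $\epsilon_0$ such that $E/2\le L\le2E$ and $\dot L\le-\gamma L$ whenever $\epsilon\le\epsilon_0$. As long as $\epsilon\le\epsilon_0$,
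$$E(t)\le4E(0)e^{-\gamma t},\qquad \|e^{bt}v(t)-v(0)\|\le CE(0).$$
Take $v(0)$ close to a small positive multiple of $\bar v$, and then $(\theta(0),m(0))\ne(0,0)$ sufficiently small. These estimates prevent $\epsilon$ from reaching $\epsilon_0$. So they hold for all time, which gives (III).

For (IV), (2.4) shows that $E$ decreases and that $K$ is integrable. Hence $\theta$ is bounded, and so are the averages $m$ and $v$. We have $|B|\le C\|\theta\|\sqrt K$, so (B.1) and strong convexity give $\dot B\ge c\|\theta\|^2-CK$. Since $B$ is bounded, $\|\theta\|^2$ is integrable. Thus $E$ is integrable and monotone, and tends to $0$. ∎

### B.3. Proof of Proposition 3.3

Fix a large $T$, and write $\mathcal I(\phi)=\int_T^te^{bt'}\phi(t')\,dt'$. The memory does not freeze, so $\mathcal I(E)\to\infty$. The right side of (B.3) is bounded above, so $e^{bt}E=O(\mathcal I(E))$. Integration by parts then shows, for a $C^1$ function $\phi$, that
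$$\phi=o(E)\quad\Longrightarrow\quad\mathcal I(\dot\phi)=o(\mathcal I(E)). \tag{B.4}$$

Let $\psi=\langle e,\theta\rangle$. By hypothesis $\theta=\psi e+o(\sqrt E)$, so $g=\psi He+o(\sqrt E)$. Applying (B.4) to $B$ gives $\mathcal I(f)\sim\mathcal I(E)/2$, and hence $\mathcal I(\psi^2)\asymp\mathcal I(E)$. By (2.3),
$$e^{bt}v=b\,\mathcal I(\psi^2)\,(He)^2+o(\mathcal I(E)).$$
So $\bar v$ is a positive multiple of $(He)^2$, and $E=O(\|v\|)$. Since $\bar v$ has positive entries, $u$ is bounded. It follows that
$$\ddot\theta=-au+O(\|\dot\theta\|),\qquad \|\dot\theta\|^2=O(E/\|v\|^{1/2}),\qquad \|\dot v\|=O(\|v\|).$$

For $n\perp e$, put $\varphi=\langle n,\theta\rangle=o(\sqrt E)$ and $\phi=\|v\|^{1/2}(\varphi\dot\psi-\psi\dot\varphi)$. Then $\phi=o(E)$ and
$$\dot\phi=a\,\psi^2\,\big\langle n,He/\sqrt{\bar v}\big\rangle+o(E).$$
By (B.4) the scalar product vanishes. So $e$ is parallel to $He/\sqrt{\bar v}$, which is a multiple of $\sigma=\operatorname{sign}(He)$. As $\langle e,He\rangle>0$, the vector $e$ is a positive multiple of $\sigma$. Thus $\sigma$ is admissible. ∎

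## Appendix C. Proof of Theorem 3.4

We use first order averaging [5]. The splitting of the transverse dynamics by eigenvalues follows the idea of the master stability function [13].

### C.1. Background: averaging

**Lemma C.1.** *Let $\mathsf A$ be a matrix generating a bounded group. Let $\mathsf p$ be a polynomial, and let $\bar{\mathsf p}$ be its mean along this group. There is a polynomial $\mathsf G$ such that, whenever $\dot z=\eta^{-1}(\mathsf Az+\mathsf r)$,*
$$\mathsf p(z)=\bar{\mathsf p}(z)+\frac d{dt}\big(\eta\,\mathsf G(z)\big)-\nabla\mathsf G(z)\cdot\mathsf r-\dot\eta\,\mathsf G(z).$$
*If $\mathsf A$ is block diagonal and $\mathsf p$ is homogeneous in the variables of one block, then $\mathsf G$ can be chosen homogeneous of the same degree in them.*

*Proof.* The operator $\mathsf G\mapsto\nabla\mathsf G\cdot\mathsf Az$ generates a bounded group on the finite dimensional space of polynomials with the relevant degrees. That space is the direct sum of the kernel and the range of the operator, and the mean is the projection on the kernel. Choose $\mathsf G$ with $\nabla\mathsf G\cdot\mathsf Az=\mathsf p-\bar{\mathsf p}$, and differentiate $\eta\,\mathsf G$. ∎

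Under rotation of a pair $(\xi,\zeta)$ with $\xi^2+\zeta^2=2s$, the means of $\xi^2$, $\xi^4$ and $\xi^2\zeta^2$ are $s$, $3s^2/2$ and $s^2/2$. With $\Gamma_0=\frac b2(\xi^2-1)$, this gives
$$\overline{-\Gamma_0\xi^2-\big(a+\tfrac32\Gamma_0\big)\zeta^2}=s\Big(\frac{5b}4-a-\frac{9b}8s\Big)=\frac{9b}8\,s\,(s_\star-s). \tag{C.1}$$

### C.2. The rescaled system

Changing the signs of coordinates preserves the form of (2.2), so we assume $\sigma=\mathbf 1$. Put $P=D^{-1}H$, and use the scalar product $(x|y)=\langle x,Dy\rangle/\operatorname{tr}D$, with norm $|\cdot|$. Then $P$ is self-adjoint, $P\mathbf 1=\mathbf 1$ and $|\mathbf 1|=1$. In both parts of the theorem, $1$ is a simple eigenvalue of $P$. So $R=(I-P)^{-1}$ is defined on $\mathbf 1^\perp$, and $PR=R-I$ there.

All estimates below hold for small $\Delta$. In the variables (3.1), system (2.2) reads
$$\begin{aligned}
\dot x&=-\frac{\sqrt a}\eta\,e^{-\nu}y-\Gamma x,&\qquad \dot\nu&=\frac b2\big(u^2-(u^2|\mathbf 1)\mathbf 1\big),\\
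\dot y&=\frac{\sqrt a}\eta\,Px-\Big(a+\frac32\Gamma\Big)y+O(\eta),&\dot\eta&=\frac12\Gamma\eta,
\end{aligned}\tag{C.2}$$
where $u=e^{-\nu}Px+O(\eta^2)$ and $\Gamma=\frac b2\big((u^2|\mathbf 1)-1\big)$. We call the terms containing $1/\eta$ the *fast field*.

Write $x=\xi\mathbf 1+x^\perp$ and $y=\zeta\mathbf 1+y^\perp$, with $x^\perp,y^\perp\in\mathbf 1^\perp$. Define
$$X=x^\perp+\xi R\nu,\qquad Y=y^\perp+\zeta PR\nu,\qquad Z=(X,Y,\nu).$$
Then $u=\xi\mathbf 1+PX-\xi R\nu+O(|Z|^2+\eta^2)$, and $\Gamma=\Gamma_0+O(|Z|^2+\eta^2)$. Put $\mathcal N=b\xi(PX-\xi R\nu)$. Substitution in (C.2) gives the following equations, each up to an additional error $O(|Z|^2+\eta)$:
$$\begin{aligned}
\dot\xi&=\frac{\sqrt a}\eta\big(-\zeta+O(|Z|^2)\big)-\Gamma_0\xi,\\
\dot\zeta&=\frac{\sqrt a}\eta\,\xi-\big(a+\tfrac32\Gamma_0\big)\zeta,\\
\dot X&=\frac{\sqrt a}\eta\big(-Y+O(|Z|^2)\big)-\Gamma_0X+\xi R\mathcal N,\\
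\dot Y&=\frac{\sqrt a}\eta\,PX-\big(a+\tfrac32\Gamma_0\big)Y+\zeta PR\mathcal N,\\
\dot\nu&=\mathcal N .
\end{aligned}\tag{C.3}$$

### C.3. First integrals of the fast field

The terms $O(|Z|^2)/\eta$ in (C.3) need not be small. We remove them by using exact first integrals of the fast field.

For each eigenvalue $\kappa$ of $P$, let $\Pi_\kappa(\nu)$ be the spectral projection of $e^{-\nu}P$ on its eigenvalues near $\kappa$. It is analytic for small $\nu$. Define
$$W_\kappa=\big(\Pi_\kappa x\,\big|\,P\Pi_\kappa x\big)+\big(\Pi_\kappa(e^{-\nu}y)\,\big|\,e^\nu\,\Pi_\kappa(e^{-\nu}y)\big).$$
The fast field fixes $\nu$, and $\Pi_\kappa$ commutes with $e^{-\nu}P$. Hence the fast field annihilates $W_\kappa$.

The eigenvector of $e^{-\nu}P$ near $\mathbf 1$ is $e(\nu)=\mathbf 1-R\nu+O(|\nu|^2)$. Therefore
$$x=\xi e(\nu)+X+O(|Z|^2),\qquad e^{-\nu}y=\zeta e(\nu)+Y+O(|Z|^2).$$
Let a subscript $\kappa$ on a vector denote its component in the $\kappa$-eigenspace of $P$. We obtain
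$$s:=\tfrac12W_1=\tfrac12(\xi^2+\zeta^2)+O(|Z|),\qquad W_\kappa=\kappa|X_\kappa|^2+|Y_\kappa|^2+O(|Z|^3)\quad(\kappa\ne1).$$
These are Taylor expansions of smooth functions, so they may be differentiated.

Only the terms of (C.3) without $1/\eta$ contribute to the time derivatives of these functions. For $\kappa\ne1$, up to $O(|Z|^3+\eta|Z|)$,
$$\begin{aligned}
\dot W_\kappa&=-2\kappa\Gamma_0|X_\kappa|^2-(2a+3\Gamma_0)|Y_\kappa|^2+\frac{2\kappa}{1-\kappa}\big(\xi X_\kappa+\zeta Y_\kappa\,\big|\,\mathcal N_\kappa\big),\\
\frac d{dt}|\nu_\kappa|^2&=2(\nu_\kappa|\mathcal N_\kappa),\qquad\text{where}\quad \mathcal N_\kappa=b\xi\Big(\kappa X_\kappa-\frac{\xi\,\nu_\kappa}{1-\kappa}\Big).
\end{aligned}\tag{C.4}$$

### C.4. The averaged equations

Apply Lemma C.1 with
$$\mathsf A(\xi,\zeta,X,Y,\nu)=\sqrt a\,(-\zeta,\xi,-Y,PX,0).$$
By (C.3), the remainder $\mathsf r$ is $O(|Z|^2+\eta)$ in the components $(\xi,\zeta)$, and $O(|Z|^2+\eta|Z|+\eta^2)$ in the components $Z$. For a polynomial quadratic in $Z$, the corrector $\eta\,\mathsf G$ is thus $O(\eta|Z|^2)$, and the error is $O(|Z|^3+\eta|Z|)$.

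In units of $\sqrt a$, the oscillating terms in (C.4) have frequencies
$$2,\qquad 2\sqrt\kappa,\qquad 2\pm2\sqrt\kappa,\qquad 1\pm\sqrt\kappa,\qquad 3\pm\sqrt\kappa .$$
None vanishes, since $\kappa\notin\{1,9\}$. Up to $O(|Z|^3)$, the means of the two right sides of (C.4) are therefore
$$\Big(\frac{5b}4-a-\frac{5b}4s+\frac{b\kappa s}{1-\kappa}\Big)W_\kappa\qquad\text{and}\qquad-\frac{2bs}{1-\kappa}|\nu_\kappa|^2 .$$
Since $5b/4-a=9bs_\star/8$, at $s=s_\star$ they equal
$$\frac{bs_\star}8\cdot\frac{9\kappa-1}{1-\kappa}\,W_\kappa\qquad\text{and}\qquad\frac{2bs_\star}{\kappa-1}|\nu_\kappa|^2. \tag{C.5}$$
This is the origin of the threshold $1/9$.

Define
$$U=\sum_{\kappa\ne1}\Big[\operatorname{sign}\Big(\frac{9\kappa-1}{1-\kappa}\Big)W_\kappa+\operatorname{sign}(\kappa-1)\,|\nu_\kappa|^2\Big].$$
By (C.1), (C.2), (C.5) and Lemma C.1, there are corrected functions
$$\tilde U=U+O(\eta|Z|^2),\qquad \tilde s=s+O(\eta),\qquad \log\tilde\eta=\log\eta+O(\eta)$$
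which satisfy
$$\frac{d\tilde U}{dt}\ge c|Z|^2-C\eta^2,\qquad \frac{d\tilde s}{dt}=\frac{9b}8\tilde s(s_\star-\tilde s)+O(|Z|+\eta),\qquad \frac d{dt}\log\tilde\eta=-\frac{\gamma_1}4+O(\Delta). \tag{C.6}$$
In the first inequality, the errors $O(\Delta|Z|^2+\eta|Z|)$ have been absorbed. In the last equation we used $\frac b4(s_\star-1)=-\gamma_1/4$.

### C.5. End of the proof

We have $s_\star>0$, $\gamma_1>0$ and $\Delta\asymp|Z|+\tilde\eta+|\tilde s-s_\star|$. Take $C_1$ large and $c_1$ small, and put
$$\Lambda=\tilde U-C_1\tilde\eta^2-c_1(\tilde s-s_\star)^2 .$$
By (C.6), on some region $\Delta\le\delta$ we have
$$\dot\Lambda\ge c\Delta^2,\qquad|\Lambda|\le C\Delta^2 .$$

In case (I), all signs in $U$ are negative, so $-\Lambda\asymp\Delta^2$. This proves stability. The last equation of (C.6) then shows that $e^{\gamma_1t}\eta^4$ has a finite positive limit. The stated asymptotics follow from (3.1) and from $E=\eta^4\operatorname{tr}D\,(s_\star+O(\Delta))$.

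In case (II), at least one sign in $U$ is positive. Choose $Z$ small in the corresponding subspace, $\tilde s=s_\star$, and $0<\eta\ll|Z|$. Then $\Lambda>0$ and $\Delta$ is as small as we wish. Since $\dot\Lambda\ge c\Lambda$ while $\Delta\le\delta$, the solution reaches $\Delta=\delta$. ∎

## Appendix D. Proof of Theorem 3.6

### D.1. Normal modes

Put $M=\operatorname{diag}\mu$, $V=m/\mu$ and $\rho=\mu_2/\mu_1$. Let $\Gamma=\operatorname{diag}(\Gamma_1,\Gamma_2)$, with $\Gamma_i=\frac b2(u_i^2-1)$. System (2.2) becomes
$$\dot u=-M^{-1}HV-\Gamma u,\qquad \dot V=au-(a+\Gamma)V,\qquad \dot\mu_i=\Gamma_i\mu_i .$$

The matrix $\mu_2M^{-1}H$ depends only on $\rho$, and at $\rho=0$ it has the simple eigenvalues $0$ and $H_{22}$. For small $\rho$ we may therefore write
$$aM^{-1}H=T\operatorname{diag}(\omega^2,\Omega^2)\,T^{-1},\qquad T=\begin{pmatrix}1&0\\ \ell&1\end{pmatrix}+O(\rho),\qquad \omega^2=\frac{k_1}{\mu_1},\quad\Omega^2=\frac{k_2}{\mu_2}.$$
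Here $T,k_1,k_2$ are analytic functions of $\rho$, and $k_1(0),k_2(0)>0$.

Define new coordinates by $u=T(\xi,X)$ and $V=aT(\zeta/\omega,Y/\Omega)$. We work in a bounded region of $(\xi,\zeta,X,Y)$, with the small parameter
$$\epsilon=1/\omega+\sqrt\rho .$$
Note that $\omega/\Omega=O(\epsilon)$.

Since $\dot\rho=\rho(\Gamma_2-\Gamma_1)$, the matrix $T^{-1}(\Gamma T+\dot T)$ is a smooth function of $(\xi,X,\rho)$. Up to $O(\rho)$, it is lower triangular with diagonal $(\Gamma_1,\Gamma_2)$. Let $G(\xi,X,\rho)$ be its exact lower left entry. Then
$$\begin{aligned}
\dot\xi&=-\omega\zeta-\Gamma_1\xi+O(\rho),&\qquad\dot X&=-\Omega Y-\Gamma_2X-G\xi+O(\rho),\\
\dot\zeta&=\omega\xi-\big(a+\tfrac32\Gamma_1\big)\zeta+O(\rho),&\dot Y&=\Omega\Big(X-\frac{G\zeta}\omega\Big)-\big(a+\tfrac32\Gamma_2\big)Y+O(\rho).
\end{aligned}$$
Up to $O(\rho)$, the coefficients are
$$\Gamma_1=\tfrac b2(\xi^2-1),\qquad\Gamma_2=\tfrac b2\big((\ell\xi+X)^2-1\big),\qquad G=\tfrac{b\ell}2\big((\ell\xi+X)^2-\xi^2\big).$$

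### D.2. Averaging on two time scales

Put $\Phi=\int_0^XG(\xi,X',\rho)\,dX'$, and define
$$s=\frac{\xi^2+\zeta^2}2,\qquad z=\frac{X^2+Y^2}2-\frac{\zeta\Phi}\omega .$$
The terms containing $\Omega$ cancel exactly in $\dot z$, and we are left with
$$\dot z=-\Gamma_2X^2-G\xi X-\big(a+\tfrac32\Gamma_2\big)Y^2-\xi\Phi+\zeta^2\partial_\xi\Phi+O(\epsilon).$$
In particular $\dot z=O(1)$.

Apply Lemma C.1 to the variables $(\xi,\zeta,X,Y)$, with $\eta=1/\Omega$ and the rotation of $(X,Y)$. The remainder is $O(\epsilon)$. Up to $O(\epsilon)$, the mean of the expression for $\dot z$ is
$$z\Big(\frac{5b}4-a-\frac{9b}8z-\frac{9b}4\ell^2\xi^2+\frac b2\ell^2(\zeta^2-\xi^2)\Big).$$
Apply the lemma again to $(\xi,\zeta,z)$, with $\eta=1/\omega$ and the rotation of $(\xi,\zeta)$. The remainder is again $O(\epsilon)$, because $\dot z=O(1)$.

Treat $s$ and $\log v_i$ in the same way, using (C.1). We obtain functions $\tilde s,\tilde z,\log\tilde v_i$, within $O(\epsilon)$ of $s,z,\log v_i$, which satisfy the following equations up to $O(\epsilon)$:
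$$\begin{aligned}
\frac{d\tilde s}{dt}&=\frac{9b}8\,\tilde s\,(s_\star-\tilde s),&\qquad\frac d{dt}\log\tilde v_1&=b(\tilde s-1),\\
\frac{d\tilde z}{dt}&=\frac{9b}8\,\tilde z\,(s_\star-2\ell^2\tilde s-\tilde z),&\frac d{dt}\log\tilde v_2&=b(\ell^2\tilde s+\tilde z-1).
\end{aligned}\tag{D.1}$$

### D.3. End of the proof

Let $z_\star=s_\star\max\{1-2\ell^2,0\}$. Then $0<s_\star<1$ and
$$s_\star-(\ell^2s_\star+z_\star)=s_\star\min\{\ell^2,1-\ell^2\}>0. \tag{D.2}$$
For a small $\delta>0$, consider the rectangle
$$|\tilde s-s_\star|\le\delta^2,\qquad|\tilde z-z_\star|\le\delta .$$
While the solution lies in it and $\epsilon$ is small, (D.1) and (D.2) show that $\tilde v_1$ and $\tilde v_2/\tilde v_1$ decrease exponentially. Hence $\epsilon(t)\le C\epsilon(0)e^{-ct}$.

The planar field in (D.1) points strictly inward on every side of the rectangle, except possibly on the side $\tilde z=-\delta$ when $z_\star=0$. That side cannot be reached, because $\tilde z\ge-C\epsilon$. So every solution starting inside the rectangle with $\epsilon(0)$ small enough stays there forever. These initial conditions form a non-empty open set.

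For such a solution, the errors in (D.1) decay exponentially. Thus $\tilde s\to s_\star$ exponentially, and $e^{\gamma_1t}v_1$ has a finite positive limit. The equation for $\tilde z$ becomes
$$\frac{d\tilde z}{dt}=\frac{9b}8\,\tilde z\big(s_\star(1-2\ell^2)-\tilde z\big)+o(1).$$
Together with $|\tilde z-z_\star|\le\delta$ and $\liminf\tilde z\ge0$, this gives $\tilde z\to z_\star$. The growth rate of $v_1/v_2$ now follows from (D.1) and (D.2).

Finally, $\theta=H^{-1}Mu=aT(\xi/\omega^2,X/\Omega^2)$. Hence
$$\theta=\frac{a\mu_1}{k_1(0)}\big(\xi\,(1,\ell)+O(\epsilon)\big),\qquad E=\frac{a\,v_1}{k_1(0)}\big(s+O(\epsilon)\big),$$
which gives the remaining assertions. ∎
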